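# Shared Confidence Learning: How Many Predictive Controllers Can One Forecast Serve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-augmented control blends an untrusted prediction with a nominal one and passes the blend to a model predictive controller. We ask whether one published forecast can serve $N$ controllers, each as well as its own best blend would. For linear quadratic plants whose disturbances depend nonlinearly on the forecast parameter, we show that sharing asymptotically at most doubles each plant's excess cost over the offline optimum. For single-input plants, the regret is $O(\log T)$ if the set of actions that forecasts can jointly induce is convex, and $\Omega(T)$ otherwise. We classify the dynamics for which this set is convex under every nonlinearity. For scalar plants with nonnegative closed-loop poles, the worst-case factor takes only two values. It is $1$ if the plants have a common pole $\theta$ and $N\le 1/(1-\theta)$, and exactly $2$ in every other case.

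## I. Introduction

Model Predictive Control (MPC) turns forecasts into actions, so its designer must decide how far a forecast can be trusted. Li et al. [1] expressed this decision as a confidence parameter $\lambda\in[0,1]$. In the Learning-Augmented Control (LAC) framework of Li [2], confidence acts on the forecast itself. A prediction $\phi$ and a nominal value $\kappa$ are combined into $\lambda\phi+(1-\lambda)\kappa$, and an unmodified MPC solver takes the result at face value.

Since this layer sits upstream of the solver, the forecaster could run it. A forecaster, however, has many customers. One wind speed enters a heat balance linearly, a drag force quadratically and a turbine's output cubically, and the corresponding plants prefer different confidences. *Can a single forecast do as well for every plant as that plant's best confidence? If not, how much must be lost?*

An example shows that the answer depends on the dynamics. Two scalar plants have the same closed-loop pole $\theta\in[0,1)$ and disturbances $\phi_t^\star$ and $(\phi_t^\star)^2$. The true parameters are fair coin flips in $\{0,1\}$, the prediction is $1$, and the nominal value is $0$. The best confidences are $1/2$ and $1/\sqrt2$, so no blend suits both plants. A general forecast $\varphi_0,\varphi_1,\ldots\in[0,1]$ suits both when

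$$(1-\theta)\sum_j\theta^j\varphi_j=(1-\theta)\sum_j\theta^j\varphi_j^2=\tfrac12 .$$

Every $\varphi_j$ must then be $0$ or $1$, and such a sequence exists exactly when $\theta\ge1/2$. Slow plants average over lead times, which lets a point forecast stand in for a distribution.

Earlier work on confidence learning treats one plant [1], [2], as do the cost identities and logarithmic-type regret bounds of [3], [4]. Logarithmic bounds for predicting discounted sums appear in [5]. Outside control, it is well known that the best point forecast depends on its user's loss [6]. Chernov and Vovk [7] serve several proper mixable losses with one probability forecast, and omniprediction [8], [9] serves large classes of losses. For nonlinear losses, Lu, Roth and Shi [10] predict in a higher-dimensional basis to which the users respond. Forecast calibration for predictive control is studied in [11]. In our problem the users' interface is fixed: each solver accepts one trajectory in the original parameter space.

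Our tools have several sources. The potential over pairs of users and experts follows [7], and the projection step follows Blackwell [12]. Scoring partially observed sums appears in [1]. The factor of two for an independent copy is familiar from nearest-neighbor estimation [13]. The averaging step is Schneider's bound on the nonconvexity of connected sets [14], [15]. Thresholds for holes in overlapping Sierpiński simplices, and the radial holes that we use, appear in [16], [17].

**Contributions.** We define the price of sharing a forecast and prove that it is at most $2$ (Theorem 1). For single-input plants we determine when it equals $1$, first for given nonlinearities (Theorem 2) and then uniformly over them (Theorem 3). For scalar plants with nonnegative poles we compute its worst case exactly (Theorem 4). To our knowledge, these questions have not been considered before. Our bounds concern the true cost of the best confidence, and their learning term does not grow with the prediction window $k$. Table I gives a comparison.

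**Notation.** We write $[T]=\{0,\ldots,T-1\}$ and $\mathbb N=\{0,1,\ldots\}$, and set $0^0=1$. Norms are Euclidean, sums of sets are Minkowski sums, and $v^i$ is the block of $v$ belonging to plant $i$. Asymptotic notation refers to $T$.

| Setting | Result | Factor | Additive term |
|---|---|---|---|
| One linear quadratic plant | [2] | Relative to an error bound | $O(\sqrt{Tk^3+k^4})$ |
| Any $N$ plants of the form (1) | Theorem 1 | $2+\epsilon$ | $O(\epsilon^{-1}\log(NT))$ |
| Convex action set | Theorem 2 | $1$ | $O(\log(NT))$ |
| Nonconvex action set, single inputs | Theorem 2 | $1$ | $\Omega(T)$ |
| Scalar, $N>1/(1-\theta)$ or unequal poles | Theorem 4 | Any $\alpha<2$ | $\Omega(T)$ in the worst case |

*Table I. Guarantees for a learned forecast. Poles in the last row are nonnegative.*

## II. Preliminaries and Problem Formulation

Let $\Phi\subset\mathbb R^d$ be compact and convex, with diameter $\gamma$. A *fleet* consists of $N$ plants driven by the same parameters $\phi_t^\star\in\Phi$:

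$$x^i_{t+1}=A_ix^i_t+B_iu^i_t+g_i(\phi^\star_t),\qquad t\in[T].\tag{1}$$

The Lipschitz map $g_i$ is the *exposure* of plant $i$. The plant's cost is

$$J^i=\sum_{t\in[T]}\big((x_t^i)^\top Q_ix_t^i+(u_t^i)^\top R_iu_t^i\big)+(x_T^i)^\top P_ix_T^i .$$

Here $(A_i,B_i)$ is stabilizable, $B_i\ne0$, $Q_i,R_i\succ0$, and $P_i\succ0$ solves the discrete algebraic Riccati equation. A plant is *single-input* if $u^i_t\in\mathbb R$, and *scalar* if also $x^i_t\in\mathbb R$. The linear quadratic model of [2] is the case $N=1$, $g_1(\phi)=\phi$.

### A. Preliminaries: MPC and the Action Set

Put $\Sigma_i=R_i+B_i^\top P_iB_i$, $K_i=\Sigma_i^{-1}B_i^\top P_iA_i$ and $F_i=A_i-B_iK_i$. For a finite or infinite sequence $\varphi$ in $\Phi$, define

$$\Gamma^i(\varphi)=\sum_jG^i_j\,g_i(\varphi_j),\qquad G_j^i=\Sigma_i^{-1/2}(F_i^jB_i)^\top P_i .$$

At time $t$, the solver receives a forecast $\hat\varphi_t$ of length $k_t=\min\{k,T-t\}$. With terminal weight $P_i$, it plays $u^i_t=-K_ix^i_t-\Sigma_i^{-1/2}\Gamma^i(\hat\varphi_t)$. Its *excess cost* over the offline optimum satisfies the identity [1], [3]

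$$\mathcal E^i:=J^i-J^{i,\star}=\sum_{t\in[T]}\big\|\Gamma^i(\hat\varphi_t)-\Gamma^i(\phi^\star_{t:T-1})\big\|^2.\tag{2}$$

Each $F_i$ is stable, so we can fix $b>0$ and $\rho\in(0,1)$ such that, for all $i$ and $j$,

$$\sum_{l\ge j}\max_{\phi\in\Phi}\|G_l^ig_i(\phi)\|\le b\rho^j,\qquad \gamma\operatorname{Lip}(g_i)\sum_{l\ge0}\|G^i_l\|\le b.\tag{3}$$

Write $H=1/(1-\rho)$. Throughout, the window is at least logarithmic, as in the asymptotic results of [2].

**Assumption 1 (Window).** $\rho^k\le1/T$.

**Definition 1 (Action set).** With $\Gamma=(\Gamma^1,\ldots,\Gamma^N)$, the *action set* of the fleet is $\mathcal A=\Gamma(\Phi^{\mathbb N})$.

This set is compact and connected, since $\Gamma$ is continuous in the product topology.

### B. Problem Formulation

An *instance* fixes in advance the true parameters, the predictions $\phi_{\cdot|t}\in\Phi^{k_t}$, and each plant's nominal values $\kappa^i_{\cdot|t}\in\Phi^{k_t}$. Under $\lambda$-confident control $\pi_\lambda$, plant $i$ receives $\lambda\phi_{\cdot|t}+(1-\lambda)\kappa^i_{\cdot|t}$.

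A *shared policy* $\pi$ knows the fleet. At time $t$ it has seen $\phi^\star_{0:t-1}$ and all predictions and nominal values issued up to time $t$. It publishes one, possibly random, forecast $\hat\varphi_t\in\Phi^{k_t}$, which every plant uses. For $\alpha\ge1$, define

$$\mathsf{Reg}_T(\alpha)=\inf_\pi\ \sup_{\text{instances}}\ \max_i\Big\{\mathbb E\,\mathcal E^i(\pi)-\alpha\min_{\lambda\in[0,1]}\mathcal E^i(\pi_\lambda)\Big\}.$$

**Definition 2 (Price of sharing).** The *price* of a fleet is the infimum of all $\alpha\ge1$ with $\mathsf{Reg}_T(\alpha)\le o(T)$. Sharing is *free* if the price is $1$.

Thus the price multiplies the amount by which each plant's cost ratio $J^i/J^{i,\star}$ exceeds one. The fleet may also be read as $N$ candidate models of a single plant that the forecaster cannot identify.

## III. Shared Confidence Learning

We first reduce control to prediction in $\mathcal A$ and then construct the predictor. All lemmas are proved in the Appendix.

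### A. Sensitivity Analysis

Extend $\phi^\star$ and each $\hat\varphi_t$ arbitrarily to infinite sequences. Let $v_t\in\mathcal A$ be the image of the extended forecast, and set

$$y_t=\Gamma(\phi_t^\star,\phi_{t+1}^\star,\ldots)\in\mathcal A,\qquad z_t^{i,\lambda}=\Gamma^i\big(\lambda\phi_{\cdot|t}+(1-\lambda)\kappa^i_{\cdot|t}\big).$$

**Lemma 1.** *For any forecasts given to plant $i$, the excess cost $\mathcal E^i$ is within $8b^2H$ of $\sum_t\|v_t^i-y_t^i\|^2$. If $|\lambda-\lambda'|\le1/T$, then $\mathcal E^i(\pi_\lambda)$ is within $8b^2H$ of $\sum_t\|z_t^{i,\lambda'}-y_t^i\|^2$.*

It therefore suffices to compete with the $N(T+1)$ pairs $a=(i,\lambda)$ with $\lambda\in\{0,1/T,\ldots,1\}$. In a sum over $a$, the index $i$ denotes the first entry of $a$.

### B. Learning from Provisional Feedback

The next lemma satisfies any weighted combination of these pairs for one step.

**Lemma 2.** *Let $\mathcal A$ be any nonempty compact set, and fix weights $w^a>0$ and vectors $z^a$.*

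*(i) If $\mathcal A$ is convex, a minimizer $v\in\mathcal A$ of $\sum_aw^a\|v^i-z^a\|^2$ satisfies*

$$\sum_aw^a\langle v^i-z^a,\,v^i-y^i\rangle\le0\quad\text{for all }y\in\mathcal A .$$

*(ii) In general, some finitely supported distribution $\nu$ on $\mathcal A$ satisfies*

$$\sum_aw^a\,\mathbb E_{v\sim\nu}\|v^i-y^i\|^2\le2\sum_aw^a\|z^a-y^i\|^2\quad\text{for all }y\in\mathcal A .$$

The target $y_s$ depends on the future. We score past decisions immediately against the *provisional targets* $y_{s|t}=\Gamma(\phi^\star_{s:t-1})$, and revise the scores as data arrive. By (3),

$$\|y^i_{s|t}-y^i_s\|\le b\rho^{t-s}\qquad(s<t).\tag{4}$$

If $\nu_s$ is the distribution used at time $s$, the scores and weights are

$$r_s^a(y)=\mathbb E_{v\sim\nu_s}\|v^i-y^i\|^2-\alpha\|z_s^a-y^i\|^2,\qquad w_t^a=\exp\Big(\eta\sum_{s<t}r_s^a(y_{s|t})\Big).\tag{5}$$

### C. Algorithm Description

> **Algorithm 1: Shared Confidence Learning (SCL)**
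>
> *Convex mode:* set $\alpha=1$ and $\eta=1/(40b^2H)$, and use the point mass from Lemma 2(i).
>
> *General mode:* for $\epsilon\in(0,1]$, set $\alpha=2+\epsilon$ and $\eta=\epsilon/(256b^2H)$, and use Lemma 2(ii).
>
> For $t=0,\ldots,T-1$:
> 1. Compute the vectors $z_t^a$ and the weights (5).
> 2. Obtain $\nu_t$ from Lemma 2 and draw $v_t\sim\nu_t$.
> 3. Choose $\varphi$ with $\Gamma(\varphi)=v_t$ and publish its first $k_t$ entries.

The published forecast need not be a blend of $\phi$ and $\kappa$. The example in Section I shows why this freedom is needed.

**Lemma 3.** *In either mode, every pair $a$ satisfies*

$$\sum_{t\in[T]}r_t^a(y_t)\le\eta^{-1}\log\big(N(T+1)\big).$$

*The bound also holds pathwise for compact sets $\mathcal A_t\ni y_t$ revealed at time $t$, convex in the convex mode. It requires only (4) and that all blocks of the vectors involved have norm at most $b$.*

## IV. Main Results

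We begin with a guarantee for every fleet, then determine when sharing is free, and finally compute the price for scalar plants.

### A. A Factor-Two Guarantee

**Theorem 1.** *For every fleet and every $\epsilon\in(0,1]$,*

$$\mathsf{Reg}_T(2+\epsilon)\le b^2H\big(256\,\epsilon^{-1}\log(N(T+1))+32\big).$$

*In particular, the price is at most $2$.*

The factor does not depend on the number of plants, their dimensions or their exposures.

*Proof.* Run SCL in the general mode. Apply Lemma 3 at the grid point nearest to the best confidence of plant $i$. Lemma 1 converts the result to excess costs, adding at most $(1+\alpha)8b^2H\le32b^2H$. ∎

### B. When Sharing Is Free

**Theorem 2.** *If $\mathcal A$ is convex, a deterministic policy gives*

$$\mathsf{Reg}_T(1)\le b^2H\big(40\log(N(T+1))+16\big).$$

*If the plants are single-input and $\mathcal A$ is not convex, then $\mathsf{Reg}_T(1)=\Omega(T)$ and the price exceeds $1$.*

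The convex case includes affine exposures and any one single-input plant. For the converse, each plant alone can be steered to its conditional mean action, while the vector of these means may lie outside $\mathcal A$. The following lemma makes this precise. For positive weights $\omega_i$, write $\|x\|_\omega^2=\sum_i\omega_ix_i^2$.

**Lemma 4.** *Consider a single-input fleet and a random sequence $\phi^\star$ with entries in a finite subset of $\Phi$. Let $\mu_t=\mathbb E[y_t\mid\phi^\star_{0:t-1}]$. For $\alpha\in[1,2]$,*

$$\Big(\sum_i\omega_i\Big)\big(\mathsf{Reg}_T(\alpha)+24b^2H\big)\ge\sum_{t\in[T]}\mathbb E\Big[\operatorname{dist}_\omega^2(\mu_t,\mathcal A)-(\alpha-1)\|y_t-\mu_t\|_\omega^2\Big].$$

*Proof of Theorem 2.* The upper bound follows from Lemmas 1 and 3 in the convex mode.

If the compact set $\mathcal A$ is not convex, it contains points $\Gamma(\sigma)$ and $\Gamma(\sigma')$ whose midpoint is at distance $\delta>0$ from $\mathcal A$. Choose $n$ with $2b\sqrt N\rho^n\le\delta/2$. Build $\phi^\star$ from independent blocks, each equal to $\sigma_{0:n-1}$ or $\sigma'_{0:n-1}$ with equal probability. At the start of each block, (3) places $\mu_t$ within $\delta/2$ of the midpoint. Lemma 4 with unit weights gives

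$$\mathsf{Reg}_T(1)\ge\frac{\delta^2}{4N}\Big\lfloor\frac Tn\Big\rfloor-24b^2H .$$

Excess costs are at most $4b^2T$, so the regret remains linear for all $\alpha$ close enough to $1$. ∎

We next identify the dynamics that make every nonlinearity harmless.

**Theorem 3.** *Fix the matrices $(A_i,B_i,Q_i,R_i)$ of $N\ge2$ single-input plants. Sharing is free for every $\Phi$ and all exposures if and only if there are an integer $q\ge1$ and a number $c\ge1-1/N$ such that*

$$F_i^qB_i=cB_i\qquad\text{for all }i.\tag{6}$$

The impulse responses must therefore repeat after a common period, and lose at most a fraction $1/N$ of their size in that period.

*Proof.* Let $M_j$ be the block-diagonal matrix with blocks $G_j^1,\ldots,G_j^N$, and let $g=(g_1,\ldots,g_N)$. Then $\mathcal A=\sum_{j\ge0}M_jg(\Phi)\subset\mathbb R^N$.

*Sufficiency.* Stability gives $c<1$, and (6) gives $M_{j+q}=cM_j$. Hence

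$$\mathcal A=\sum_{j<q}\ \sum_{l\ge0}c^l\,\mathsf C_j,\qquad \mathsf C_j=M_jg(\Phi).$$

Fenchel's theorem [18] states that every point in the convex hull of a compact connected subset of $\mathbb R^N$ is a convex combination of at most $N$ of its points. One of the coefficients is then at least $1/N\ge1-c$. Splitting off weight $1-c$ from it shows that

$$\operatorname{conv}\mathsf C_j=(1-c)\,\mathsf C_j+c\operatorname{conv}\mathsf C_j.\tag{7}$$

Iterating (7) gives $\sum_lc^l\mathsf C_j=(1-c)^{-1}\operatorname{conv}\mathsf C_j$. So $\mathcal A$ is convex, and Theorem 2 applies.

*Necessity.* Suppose that the condition fails. Put $h_j=M_j^\top\mathbf 1$. Since each $P_i$ is invertible, $h_j=c'h_0$ holds exactly when $F_i^jB_i=c'B_i$ for all $i$.

Let $\mathcal S$ be the set of $j$ for which $h_j$ is a positive multiple of $h_0$. If $\mathcal S=\{0\}$, put $c=0$. Otherwise let $q$ be its least positive element, with $h_q=ch_0$. Then $M_{j+q}=cM_j$, and minimality gives $\mathcal S=q\mathbb N$. In both cases $1-c>1/N$.

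Fix $p_0$ with $h_0^\top p_0<0$. Choose $p_1,\ldots,p_N\in h_0^\perp$ such that:

- the points $M_0p_1,\ldots,M_0p_N$ are affinely independent;
- whenever $h_j\notin\mathbb Rh_0$, the numbers $h_j^\top p_0,\ldots,h_j^\top p_N$ are distinct.

Almost every choice works. Indeed, $M_0$ is surjective and so maps $h_0^\perp$ onto $\mathbf 1^\perp$, and the second requirement excludes only countably many hyperplanes. Let $\Phi=[0,1]$, and let $g$ trace the union of the segments $[p_0,p_n]$, $1\le n\le N$.

The maximizers of $\mathbf 1^\top x$ over $\mathcal A$ are the sums of maximizers over the sets $M_jg(\Phi)$. For $j\notin\mathcal S$ the maximizer is unique: either $M_j=0$, or $h_j$ is a negative multiple of $h_0$ and selects $p_0$, or the second requirement applies. The set of maximizers over $\mathcal A$ is therefore a translated and scaled copy of

$$\Big\{(1-c)\sum_{l\ge0}c^lM_0p_{n_l}:\ 1\le n_l\le N\Big\}.$$

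This set contains the vertices $M_0p_n$ of a simplex. Each of its points has a barycentric coordinate of at least $1-c>1/N$, so it misses the barycenter. Thus $\mathcal A$ is not convex, and Theorem 2 shows that sharing is not free. ∎

### C. Revisit Scalar Plants

One might expect the price to rise gradually once the threshold is crossed. For scalar plants it jumps to its maximum.

**Theorem 4.** *Fix $N$ scalar plants with closed-loop poles $\theta_i=F_i\in[0,1)$. The largest price over all $\Phi$ and all exposures is*

$$\begin{cases}1,&\text{if }\theta_1=\cdots=\theta_N=\theta\text{ and }N\le\dfrac1{1-\theta},\\[4pt]2,&\text{otherwise.}\end{cases}$$

*For a common pole with $N>1/(1-\theta)$, the price $2$ is attained by polynomial exposures of degree at most $2N-2$ on $[0,1]$.*

A hole in $\mathcal A$ does not by itself give the factor $2$. An uncertain event also costs the comparator at all earlier times, so the hole must obstruct the shared policy at those times too.

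**Definition 3 (Persistent gap).** Let $\sigma,\sigma'\in\Phi^{\mathbb Z}$ agree at negative indices and differ at index $0$. Put $p_j=\Gamma(\sigma_{-j},\sigma_{-j+1},\ldots)$, and define $p_j'$ likewise. The pair is a *persistent gap* if there is $\theta\in[0,1)$ such that, for every $j\ge0$:

- $p_j-p_j'=2\theta^j\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector;
- no point of $\mathcal A$ lies strictly between $p_j$ and $p_j'$.

**Lemma 5.** *A single-input fleet with a persistent gap has $\mathsf{Reg}_T(\alpha)=\Omega(T)$ for every $\alpha\in[1,2)$.*

*Proof of Theorem 4.* The first case follows from Theorem 3 with $q=1$, or from Theorem 2 if $N=1$. In the remaining cases, Theorem 1 and Lemma 5 reduce the claim to constructing a persistent gap.

We have $G_j^i=\theta_i^jG_0^i$ with $G_0^i\ne0$. For any Lipschitz curve $f:[0,1]\to\mathbb R^N$, we can therefore choose exposures with

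$$\Gamma(\varphi)=\sum_jD^jf(\varphi_j),\qquad D=\operatorname{diag}(\theta_1,\ldots,\theta_N).$$

*Case 1: a common pole with $1-\theta>1/N$.* Fix $0=s_1<\cdots<s_N=1$. Take $f=(1-\theta)f^0$, where

$$f^0(s)=\Big(s,\ s^2,\ \ldots,\ s^{N-1},\ s(1-s)\prod_{l=2}^{N-1}(s-s_l)^2\Big).$$

The last coordinate is nonnegative and vanishes only at the $s_l$. The points $\mathbf a_l=f^0(s_l)$ are affinely independent by the Vandermonde determinant. Hence $\mathcal F=\mathcal A\cap\{x_N=0\}$ consists of the sums $(1-\theta)\sum_j\theta^j\mathbf a_{l_j}$, and

$$\mathcal F=\bigcup_lS_l(\mathcal F),\qquad S_l(x)=(1-\theta)\mathbf a_l+\theta x.$$

If $\theta=0$, then $\mathcal F=\{\mathbf a_1,\ldots,\mathbf a_N\}$. Take $\sigma\equiv s_1$, and obtain $\sigma'$ by changing entry $0$ to $s_2$.

Now let $\theta>0$. In the simplex with vertices $\mathbf a_l$, let $U$ be the convex set of points whose barycentric coordinates $2,\ldots,N$ are all at most $1/N$. Points of $S_l(\mathcal F)$ have $l$-th barycentric coordinate at least $1-\theta>1/N$. So the barycenter $o$ lies in $U\setminus\mathcal F$, and $\mathcal F\cap U\subset S_1(\mathcal F)$. Since $S_1$ is injective and maps $U$ into itself,

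$$S_1(U\setminus\mathcal F)\subset U\setminus\mathcal F.\tag{8}$$

Choose $n$ with $\theta^n\le1/N$. The points $S_1^n(\mathbf a_l)$ lie in $\mathcal F\cap U$, but by (8) their average $S_1^n(o)$ does not. The compact set $\mathcal F\cap U$ is thus nonconvex. It therefore contains points $p\ne p'$ with no point of $\mathcal F$ strictly between them.

Represent $p$ and $p'$ by sequences in $\{s_1,\ldots,s_N\}$. Prefix both with infinitely many copies of $s_1$, and index them so that they first differ at $0$. Each resulting pair $(p_j,p_j')$ is either an image of $(p,p')$ under a power of $S_1$, or is mapped to $(p,p')$ by a composition of maps $S_l$. No point of $\mathcal F$ lies strictly between $p_j$ and $p_j'$, by (8) in the first situation and by $S_l(\mathcal F)\subset\mathcal F$ in the second.

For both $\theta=0$ and $\theta>0$, these segments lie in $\{x_N=0\}$, so they also avoid $\mathcal A$ except at their endpoints. Moreover, $p_j-p_j'=\theta^j(p_0-p_0')$. Compose $f$ with an invertible linear map sending $p_0-p_0'$ to $2\mathbf e_1$. This map commutes with $D=\theta I$, so we obtain a persistent gap with polynomials of degree at most $2N-2$.

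*Case 2: unequal poles.* Relabel so that $\theta_1<\theta_2$, give all other plants zero exposure, and work in the plane.

If $\theta_1=0$, take $f(s)=(2s-1,\,s(1-s))$. Then $\mathcal A\cap\{x_2=0\}=\{(\pm1,0)\}$. A persistent gap is given by $\sigma'\equiv0$ and the sequence $\sigma$ obtained by changing entry $0$ to $1$.

Otherwise let $\zeta=\sqrt{\theta_1/\theta_2}$ and $X=3/(\zeta(1-\zeta))$. Let $f$ trace a comb with four vertical teeth, whose upper tips are

$$\mathbf w_+=(-X,\zeta X),\qquad(-1,0),\qquad(1,0),\qquad \mathbf w_-=(X,-X/\zeta).$$

The teeth stand on the base $[-X,X]\times\{-X/\zeta-1\}$. Put $\mathbf w_s=\mathbf w_-$ for $s<0$, $\mathbf w_0=0$, and $\mathbf w_s=\mathbf w_+$ for $s>0$. For $s\ne0$, choose $\sigma_s=\sigma_s'$ with $f(\sigma_s)=\mathbf w_s$. Let $f(\sigma_0)=(1,0)$ and $f(\sigma_0')=(-1,0)$. Then $p_j-p_j'=2\theta_1^j\mathbf e_1$.

A point of $\mathcal A$ strictly between $p_j$ and $p_j'$ would give points $\hat{\mathbf w}_s$ of the comb with

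$$\sum_{s\ge-j}D^s(\hat{\mathbf w}_s-\mathbf w_s)=(\tau,0),\qquad|\tau|<1.\tag{9}$$

Adding the two coordinates, and writing $L_s(x,y)=\zeta^{2s}x+y$, we get

$$\sum_{s\ge-j}\theta_2^s\big(L_s(\hat{\mathbf w}_s)-L_s(\mathbf w_s)\big)=\tau>-1.\tag{10}$$

Each $L_s$ attains its maximum over the comb at a tip. Evaluating it at the tips gives the following bounds.

- For $s>0$, we have $L_s(\mathbf w_+)\ge3$, and the other tips give at most $1$. The term in (10) is nonpositive.
- For $s=0$, the term is at most $1$. It is at most $-3$ on the leftmost tooth.
- For $s<0$, we have $L_s(\mathbf w_-)\ge3\zeta^{2s}$, and the other tips give at most $\zeta^{2s}$. The term is nonpositive. On the three left teeth it is at most $-2\theta_1^s\le-2$.

By (10), the point $\hat{\mathbf w}_0$ avoids the leftmost tooth, and for $s<0$ the point $\hat{\mathbf w}_s$ avoids the three left teeth. Since $\mathbf w_+$ is the highest point of the comb, no $\hat{\mathbf w}_s$ is higher than $\mathbf w_s$. The second coordinate of (9) now forces equal heights for every $s$. Hence $\hat{\mathbf w}_s=\mathbf w_s$ for $s\ne0$ and $\hat{\mathbf w}_0=(\pm1,0)$. This gives $|\tau|=1$, a contradiction. ∎

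**Remark 1 (Zero nominal values).** The lower bounds use plant-specific nominal values through Lemma 4. The classifications in Theorems 3 and 4 remain true when all nominal values are zero, as in [2].

To see this, start from an example on $[0,1]$. Choose a Lipschitz map $\chi:[0,1]^{N+1}\to[0,1]$ with $\chi\big(\tfrac iN(s_1,\ldots,s_N,1)\big)=s_i$ for all $i$ and all $s\in[0,1]^N$. Such an extension exists because the $N$ prescribed sets are compact and disjoint. Replace $g_i$ by $g_i\circ\chi$, which leaves $\mathcal A$ unchanged, and lift the true parameters through $\chi$. Take the prediction $(\kappa^1,\ldots,\kappa^N,1)$ and the nominal value zero. Confidence $i/N$ then reproduces the former nominal control of plant $i$.

## V. Practical Examples

We illustrate the results, and their limits, on examples that can be solved exactly.

### A. Storage Units under One Weather Forecast

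Consider $N$ integrators $x^i_{t+1}=x^i_t+u^i_t+g_i(\phi^\star_t)$ with $Q=1$ and a common input weight $R$. The Riccati equation reads $P^2=R+P$, and the pole is $\theta=1-1/P$. By Theorem 4, the worst-case price is $1$ if

$$R\ge N(N-1),$$

and is $2$ otherwise. Low-degree exposures remove the limit on $N$.

**Corollary 1.** *Let $\Phi$ be a nondegenerate interval, $m\ge2$ an integer and $\theta\in[0,1)$. Sharing is free for all fleets of scalar plants with pole $\theta$ and polynomial exposures of degree at most $2m-1$ if and only if $\theta\ge1-1/m$.*

*Proof.* By Gauss quadrature, every probability measure on $\Phi$ has the same moments up to degree $2m-1$ as one with at most $m$ atoms in $\Phi$. This replaces Fenchel's theorem in the proof of (7), with $m$ in place of $N$. The converse is Theorem 4 with $N=m$. ∎

In particular, when $R\ge2$, one wind forecast serves any number of these units with linear, quadratic or cubic exposures.

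### B. Constrained and Nonlinear Plants

The factor $2$ extends to action errors in the general setting of [2]. Suppose that each plant's MPC problem stays feasible and that its first action satisfies

$$\|u^i_t(x;\varphi)-u^i_t(x;\varphi')\|\le\sum_j\rho_i(j)\|\varphi_j-\varphi_j'\|,\qquad\gamma\sum_{l\ge j}\rho_i(l)\le b\rho^j.$$

Fix a constant forecast $\varphi^\circ$. Run SCL in the general mode with the maps $\Gamma_t^i(\varphi)=u_t^i(x_t^i;\varphi)-u_t^i(x_t^i;\varphi^\circ)$ on $\Phi^{k_t}$, padding provisional targets with $\varphi^\circ$. Taking expectations in Lemma 3 gives, for every $i$,

$$\mathbb E\sum_t\big\|u_t^i(x_t^i;\hat\varphi_t)-u_t^i(x_t^i;\phi^\star_{t:t+k_t-1})\big\|^2\le(2+\epsilon)\min_\lambda\xi^i(\lambda)+O\big(\epsilon^{-1}\log(NT)\big).$$

Here

$$\xi^i(\lambda)=\sum_t\Big(\sum_{j<k_t}\rho_i(j)\big\|\lambda\phi_{t+j|t}+(1-\lambda)\kappa^i_{t+j|t}-\phi^\star_{t+j}\big\|\Big)^2$$

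is the surrogate that LAC minimizes for one plant.

For true costs, input constraints rule out any universal factor. Take two plants $x^i_{t+1}=u^i_t-2s_i(\phi_t^\star)$ with $Q=R=1$, $u^i_t\in[0,1]$ and $\Phi=[0,1]$. Let $s_1$ equal $1$ on $[0,1/2]$ and then decrease linearly to $s_1(1)=-M<0$. Let $s_2(\phi)=s_1(1-\phi)$. Up to a term independent of $u$, action $u$ costs $2(u-s_i)^2$.

Use fair coin flips, prediction $1$ and nominal value $0$. Each plant has a confidence that always plays $u=0$, with expected excess cost $1$ per step. Every shared forecast makes at least one plant play $u=1$, with expected excess cost $2M+1$. The price is therefore at least $M+1/2$.

## VI. Conclusion

For the plants (1), moving confidence learning from the controller to the forecaster costs at most a factor of two. For single-input plants it costs nothing exactly when the action set is convex. Among scalar plants with a common nonnegative pole, the number that can always share for free is the integer part of the closed-loop time constant $1/(1-\theta)$. One more plant can force the full factor of two.

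The price is a worst-case ratio, and the additive loss near the threshold can be small. If every point of $\operatorname{conv}\mathcal A$ is within $\delta$ of $\mathcal A$, running the convex mode on the hull and rounding adds at most $4b\delta T$ to the bound of Theorem 2.

Three questions remain. We do not know whether the worst-case price is always $1$ or $2$ beyond the plants of Theorem 4. The policy behind Theorem 1 is randomized, and we have not determined the best deterministic factor. Finally, SCL optimizes over $\mathcal A$ and inverts $\Gamma$, and we make no claim that this is efficient for arbitrary exposures.

## References

[1] T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, and S. H. Low, "Robustness and consistency in linear quadratic control with untrusted predictions," *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[2] T. Li, "Learning-augmented control: Adaptively confidence learning for competitive MPC," arXiv:2507.14595, 2025.

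[3] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "Competitive control with delayed imperfect information," *American Control Conference*, 2022.

[4] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," *ICML*, 2020.

[5] J. Forster and M. K. Warmuth, "Relative loss bounds for temporal-difference learning," *Machine Learning*, 2003.

[6] T. Gneiting, "Making and evaluating point forecasts," *J. Amer. Statist. Assoc.*, 2011.

[7] A. Chernov and V. Vovk, "Prediction with expert evaluators' advice," arXiv:0902.4127, 2009.

[8] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder, "Omnipredictors," *ITCS*, 2022.

[9] J. Liu, H. Luo, and L. J. Ratliff, "Omniprediction for all mixable proper losses and beyond," arXiv:2610.41023, 2026.

[10] J. Lu, A. Roth, and M. Shi, "Sample efficient omniprediction and downstream swap regret for non-linear losses," arXiv:2502.12564, 2025.

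[11] V. M. Preciado, "Decision-relevant forecast calibration for predictive control," arXiv:2611.21203, 2026.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[13] T. M. Cover, "Estimation by the nearest neighbor rule," *IEEE Trans. Inf. Theory*, 1968.

[14] R. Schneider, "A measure of convexity for compact sets," *Pacific J. Math.*, 1975.

[15] M. Fradelizi, M. Madiman, A. Marsiglietti, and A. Zvavitch, "The convexification effect of Minkowski summation," arXiv:1704.05486, 2017.

[16] D. Broomhead, J. Montaldi, and N. Sidorov, "Golden gaskets: Variations on the Sierpiński sieve," *Nonlinearity*, 2004.

[17] N. Sidorov, "Combinatorics of linear iterated function systems with overlaps," *Nonlinearity*, 2007.

[18] W. Fenchel, "Über Krümmung und Windung geschlossener Raumkurven," *Math. Ann.*, 1929.

## Appendix

### A. Proof of Lemma 1

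Every value of $\Gamma^i$ has norm at most $b$. Moving one of two such vectors by a distance $e$ therefore changes their squared distance by at most $4be$.

Extending either sequence in the $t$-th term of (2) moves its image by at most $b\rho^{k_t}$. By Assumption 1,

$$\sum_t\rho^{k_t}\le T\rho^k+\sum_{j\ge1}\rho^j\le H.$$

This proves the first claim. For the second, only the true sequence is extended. By (3), replacing $\lambda$ with $\lambda'$ moves $z_t^{i,\lambda}$ by at most $b/T$. The total change is at most $4b^2H+4b^2\le8b^2H$. ∎

### B. Proof of Lemma 2

Part (i) is the first-order optimality condition.

For (ii), consider the game on $\mathcal A\times\mathcal A$ with continuous payoff

$$\sum_aw^a\big(\|v^i-y^i\|^2-2\|z^a-y^i\|^2\big).$$

Given any distribution of $y$, let $v$ be an independent copy. For every $a$,

$$\mathbb E\|v^i-y^i\|^2=2\,\mathbb E\|y^i-\mathbb Ey^i\|^2\le2\,\mathbb E\|z^a-y^i\|^2.$$

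The minimax theorem for continuous games on compact sets now gives a distribution $\nu$ with nonpositive payoff against every $y$. The payoff involves only finitely many moments of $\nu$, so Carathéodory's theorem allows finite support. ∎

### C. Proof of Lemma 3

Write $r_t^a=r_t^a(y_t)$. Define the ideal weights $W_t^a=\exp(\eta\sum_{s<t}r_s^a)$ and the discrepancies $\delta_t^a=\log(W_t^a/w_t^a)$. It suffices to show that

$$\sum_aW_T^a\le\sum_aW_0^a=N(T+1).$$

We omit the superscript $a$, and use $e^x\le1+x+x^2$ for $|x|\le1$.

*Convex mode.* Put $d_t=\|v_t^i-z_t\|\le2b$ and $h_t=2\langle v_t^i-z_t,\,v_t^i-y_t^i\rangle$. Then

$$r_t=h_t-d_t^2,\qquad|h_t|\le4bd_t,\qquad|r_t|\le\min\{4bd_t,\,4b^2\}.$$

The score $r_s(y)$ is affine in $y^i$, with gradient of norm $2d_s$. By (4),

$$|\delta_t|\le2\eta b\sum_{s<t}\rho^{t-s}d_s\le4\eta b^2H=\tfrac1{10}.$$

Thus $|W_t-w_t|\le2|\delta_t|W_t$. Lemma 2(i) gives $\sum_aw_th_t\le0$, so

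$$\sum_aW_th_t\le\sum_a2|\delta_t|W_t|h_t|\le8\eta b^2\sum_a\sum_{s<t}\rho^{t-s}W_t\,(d_t^2+d_s^2).$$

Since $4\eta b^2=(1-\rho)/10\le\frac12\log(1/\rho)$, we have $\rho^{t-s}W_t\le\rho^{(t-s)/2}W_s$. Also $\sum_{j\ge1}\rho^j\le H$ and $\sum_{j\ge1}\rho^{j/2}\le2H$. With $Z=\sum_{t,a}W_td_t^2$, summing over $t$ yields

$$\sum_{t,a}W_th_t\le24\eta b^2HZ.$$

Consequently,

$$\sum_a(W_T-W_0)\le\eta\sum_{t,a}W_t(r_t+\eta r_t^2)\le\eta Z\,\big(24\eta b^2H-1+16\eta b^2\big)\le0.$$

*General mode.* Put $\ell_t=\mathbb E_{v\sim\nu_t}\|v^i-y_t^i\|^2$ and $m_t=\|z_t-y_t^i\|^2$, so that $r_t=\ell_t-\alpha m_t$. Since $\alpha\le3$, each score is $16b$-Lipschitz in $y^i$ on the ball of radius $b$. By (4),

$$|\delta_t|\le\beta:=16\eta b^2H=\epsilon/16.$$

Lemma 2(ii) therefore gives $\sum_aW_t\ell_t\le2e^{2\beta}\sum_aW_tm_t$. Moreover, $|r_t|\le\min\{12b^2,\ \ell_t+\alpha m_t\}$, so $\eta r_t^2\le\beta(\ell_t+\alpha m_t)$. It follows that

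$$\sum_a(W_{t+1}-W_t)\le\eta\big(2e^{2\beta}(1+\beta)-(1-\beta)(2+\epsilon)\big)\sum_aW_tm_t .$$

The coefficient is nonpositive, because

$$\log\frac{e^{2\beta}(1+\beta)}{1-\beta}\le5\beta\le\epsilon\log\tfrac32\le\log\big(1+\tfrac\epsilon2\big).$$

Summing over $t$ completes the proof. ∎

### D. Proof of Lemma 4

The $i$-th projection of $\mathcal A$ is a compact interval, so it contains $\mu_t^i$. Choose a sequence whose image under $\Gamma^i$ is $\mu_t^i$, and let $\kappa^i_{\cdot|t}$ be its first $k_t$ entries. Keep the prediction constant. By the first claim of Lemma 1,

$$\min_\lambda\mathcal E^i(\pi_\lambda)\le\mathcal E^i(\pi_0)\le\sum_t|\mu_t^i-y_t^i|^2+8b^2H.$$

Everything that a shared policy has seen at time $t$ is a function of $\phi^\star_{0:t-1}$. Extend its forecast by a fixed point of $\Phi$. The resulting $v_t\in\mathcal A$ is conditionally independent of $y_t$ given that history, so

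$$\mathbb E\|v_t-y_t\|_\omega^2\ge\mathbb E\operatorname{dist}_\omega^2(\mu_t,\mathcal A)+\mathbb E\|y_t-\mu_t\|_\omega^2 .$$

Apply Lemma 1 to the shared policy. Bound its worst case from below by the average over instances and the $\omega$-weighted average over plants. The conversion errors total at most $(1+\alpha)8b^2H\le24b^2H$ per plant. ∎

### E. Proof of Lemma 5

Let $o_j=(p_j+p_j')/2$, and take $\omega=(1,M,\ldots,M)$. The distance $\operatorname{dist}_\omega(o_j,\mathcal A)$ is nondecreasing in $M$, and is at most $\theta^j$ because $p_j\in\mathcal A$.

As $M\to\infty$, every limit point of the nearest points lies in $\mathcal A\cap(o_j+\mathbb R\mathbf e_1)$. By Definition 3, such a point is at distance at least $\theta^j$ from $o_j$. Hence $\operatorname{dist}_\omega(o_j,\mathcal A)$ increases to $\theta^j$. Since $\alpha<2$, monotone convergence lets us fix $M$ with

$$\Delta:=\sum_{j\ge0}\big(\operatorname{dist}_\omega^2(o_j,\mathcal A)-(\alpha-1)\theta^{2j}\big)>0.$$

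Build $\phi^\star$ from independent blocks of length $2n$. A fair coin makes each block equal to $\sigma_{-n:n-1}$ or $\sigma'_{-n:n-1}$. The implied constants below do not depend on $n$.

- At position $-j$ of a block, with $0\le j\le n$, the coin is still hidden. By (3), $\mu_t=o_j+O(\rho^n)$ and $y_t-\mu_t=\pm\theta^j\mathbf e_1+O(\rho^n)$.
- At positions $1,\ldots,n-1$, the coin is known. The first $n$ entries of the next block are deterministic, so $y_t-\mu_t=O(\rho^n)$.

Each complete block therefore contributes at least

$$\sum_{j=0}^n\big(\operatorname{dist}_\omega^2(o_j,\mathcal A)-(\alpha-1)\theta^{2j}\big)-O(n\rho^n)$$

to the sum in Lemma 4. For a large fixed $n$, this exceeds $\Delta/2$. An incomplete final block changes the sum by a bounded amount, and so $\mathsf{Reg}_T(\alpha)=\Omega(T)$. ∎
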